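# A Two-Thirds Law for the Slot Cost of Decentralized Learning on Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many collision-free transmission slots one iteration of decentralized learning needs when the communication graph can be chosen freely. We use the broadcast model of Nguyen and He on a random geometric graph with $n$ nodes, radius $r$ and maximum degree $D=\Theta(nr^2)$. Existing guarantees are linear in $D$. We prove that, once $D$ exceeds a constant times $\log^3 n$, the optimum is $\Theta(D^{2/3})$. The lower bound covers directed and periodic designs. The upper bound is attained by a bidirected graph of bounded degree that approximates the whole network spectrally, so the saving costs only a constant factor in the iteration bound. We also show that exact averaging takes $\Theta(D^{2/3}+1/r)$ slots, improving on the $O(D+1/r)$ given by known aggregation schedules. If interference reaches a factor $1+\gamma$ farther than communication, these results hold with $D^{2/3}+D\sqrt\gamma$ in place of $D^{2/3}$.

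## 1 Introduction

In decentralized federated learning (DFL), nodes alternate between local gradient steps and weighted averaging with their neighbors. Over a wireless channel, the transmissions of one averaging step must be spread over several slots to avoid collisions. The training time is the number of iterations times the number of slots per iteration.

Nguyen and He [1] formulate the resulting design problem for stochastic gradient push (SGP). The designer activates a strongly connected subgraph of the base topology and pays the chromatic number of its link conflict graph. They bound this cost by a multiple of the base degree $D$, and test their design on a random geometric graph. The smallest possible cost on such a graph is not determined there.

It is tempting to think that order $D$ is unavoidable. Every node must be heard, and the network is covered by cliques of $\Theta(D)$ nodes. But the conflict rule of [1] protects only the *intended* receivers. Many members of a clique can therefore transmit together, provided each has a receiver that is out of range of the others. We determine how much this is worth, and show that it can be exploited without slowing the mixing.

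### 1.1 Related Works

**Mixing matrix design.** MATCHA [5] and BASS [2] sample subgraphs for decentralized parallel SGD (D-PSGD) [3]. BASS lets nodes share a slot only if they are non-adjacent and have no common neighbor. The design of [1] for SGP [4] schedules individual links. Its cost bound is $(D+1)(D_a^++D_a^-)+1$, where $D_a^\pm$ are the maximum activated out- and in-degrees. Spectral sparsification [13] reduces the number of edges while preserving the spectrum, but does not address their conflicts.

**Scaling laws under interference.** Gupta and Kumar [6] introduced the protocol model with a guard zone, and Agarwal and Kumar [7] sharpened the dependence on the guard zone for optimally placed nodes. The random geometric graph has spectral gap $\Theta(r^2)$ [9]. Closest to our question, Vanka, Haenggi and Gupta [8] showed in a signal-to-interference model that activating the *whole* graph takes $\Theta(nr^2)$ slots, so that in the plane the consensus time in slots does not improve with $r$.

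**Aggregation scheduling.** A unit disk graph can be aggregated in $O(\mathrm{diam}+D)$ slots [10, 11], and gossiping in any known radio network takes $O(\mathrm{diam}+D\log n)$ slots [12]. It is known that special node placements can beat the degree when the two ranges coincide [11]. We are not aware of an earlier bound polynomially below $D$ for random placements.

**Techniques.** Our lower bound is a first-moment argument of the kind used for longest convex chains among random points [14], where a cube root also appears. Our construction borrows dyadic matching [15], the union bound for expansion of random regular graphs [16], and the idea behind the replacement product [17]. Averaging by collecting all mass at a root and redistributing it is standard; see also [18].

### 1.2 Summary of Contributions

We state the contributions for the model of [1], which has no guard zone.

1) We show that a slot can serve only $O(n/D^{2/3})$ transmitters, so every strongly connected design costs $\Omega(D^{2/3})$ slots.

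2) We construct a bidirected graph of bounded degree that costs $O(D^{2/3})$ slots and is a constant-factor spectral approximation of the base topology.

3) We show that its ratio of slots to spectral gap is order-optimal among all i.i.d. symmetric designs, and is smaller than that of BASS by a factor $\Omega(D^{1/3})$. At high accuracy, its worst-case training time is order-optimal among all time-invariant strongly connected SGP designs.

4) We determine the slot cost of exact averaging up to a constant factor.

**Roadmap.** Section 2 sets up the problem and Section 3 gives the lower bounds. Section 4 gives two scheduling tools, which Section 5 uses to build the graph. Section 6 derives the consequences for learning and averaging, and Section 7 concludes. **Proofs are in Appendices A.1–A.2.**

## 2 Background and Problem Formulation

### 2.1 Network Model

Place $n$ nodes independently and uniformly in the unit square. The base topology $G=(V,E)$ joins nodes at distance at most $r$. Throughout,
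$$r\le 1/2,\qquad \mu:=nr^2\ge C_0\log^3 n,$$
where $C_0$ is a sufficiently large absolute constant. The radius used in [1] is $r=1/2$.

We rescale lengths so that the radius is $1$. The domain is then a square of side $\ell:=1/r\ge2$ with node density $\mu$. We identify nodes with their positions. All implicit constants are absolute, and "w.h.p." means with probability tending to one as $n\to\infty$. By Chernoff's bound, $D=\Theta(\mu)$ w.h.p.

### 2.2 Learning Algorithms

The nodes minimize $f=\frac1n\sum_i f_i$ from a common initial point $x^{(0)}$, with $F_0:=f(x^{(0)})-\inf f$. Each $f_i$ is $L$-smooth, the stochastic gradients $g_i$ are independent and unbiased with variance at most $\sigma^2$, and $\frac1n\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$ everywhere.

Given column-stochastic matrices $W^{(t)}$ supported on $G$ and the diagonal, SGP starts from $w_i^{(0)}=1$ and iterates
$$x_i^{(t+1)}=\sum_jW^{(t)}_{ij}\Big(x_j^{(t)}-\eta\, g_j\big(x_j^{(t)}/w_j^{(t)}\big)\Big),\qquad w_i^{(t+1)}=\sum_jW^{(t)}_{ij}w_j^{(t)}.$$
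It achieves *$\epsilon$-convergence* if $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^{(t)})\|^2\le\epsilon$, where $\bar x^{(t)}=\frac1n\sum_ix_i^{(t)}$.

For symmetric matrices, SGP coincides with D-PSGD. If these matrices are i.i.d. copies of $W$, the usual mixing parameter is
$$p:=1-\big\|\mathbb E[W^2]-\tfrac1n\mathbf 1\mathbf 1^\top\big\|.$$

### 2.3 Cost Model

A *link* is an ordered pair of distinct adjacent nodes, and an *edge* is a pair of opposite links. A matrix $W$ activates the link $(j,i)$ if $W_{ij}\ne0$.

Let $\gamma\in[0,1]$ be a guard parameter. Links with the same transmitter never conflict. Links $(x,y)$ and $(x',y')$ with $x\ne x'$ can share a slot if and only if
$$|x-y'|>1+\gamma\quad\text{and}\quad|x'-y|>1+\gamma. \tag{1}$$
Condition (1) includes the half-duplex constraint, and $\gamma=0$ is exactly the model of [1]. The cost $\tau(G_a)$ of an activated graph $G_a$ is the least number of conflict-free slots covering its links.

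### 2.4 Design Objective

We seek a strongly connected spanning graph $G_a$ that has the smallest $\tau(G_a)$ and mixes as fast as $G$. The answer is expressed through
$$\kappa:=\mu^{2/3}+\mu\sqrt\gamma .$$

### 2.5 Motivating Example

Let $\gamma=0$. Put any number of transmitters on a horizontal segment, and a receiver at distance exactly $1$ above each. All these links fit in one slot, because each receiver is farther than $1$ from every other transmitter.

If the transmitters are spaced $w$ apart, this configuration survives horizontal displacements of order $w$ and vertical displacements of order $w^2$. Random nodes can fill such boxes when $\mu w^3\gtrsim1$. This suggests $\mu^{1/3}$ transmissions per slot and unit area, hence $\mu^{2/3}$ slots. It remains to show that nothing does better, that every node can be served, and that such rigid links can mix well.

## 3 Lower Bound Analysis

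**Theorem 3.1.** W.h.p., for every $\gamma\in[0,1]$, every conflict-free set of links has $O(n/\kappa)$ distinct transmitters.

In a strongly connected graph every node transmits, which gives the following.

**Corollary 3.2.** W.h.p., $\sum_t\tau(G^{(t)})=\Omega(\kappa)$ for every sequence of activated graphs whose union is strongly connected.

A randomized design can use fewer slots per iteration, but then it mixes proportionally more slowly.

**Corollary 3.3.** W.h.p., the following holds for every random symmetric matrix $W$ supported on $G$ and the diagonal, with $W\mathbf 1=\mathbf 1$ and $p>0$. Negative entries are allowed.

1. If its schedule has expected length $\bar\tau$, then $\bar\tau/p=\Omega(\kappa/r^2)$.
2. If moreover adjacent nodes never transmit in the same slot, as in BASS, then $\bar\tau/p=\Omega(n)$.

**Remark:** The proof of Theorem 3.1 also shows that a slot has $O(\ell^2/\sqrt\delta)$ transmitters on links of length at most $1-\delta$. So in any schedule of length $O(\mu^{2/3})$, only $O(n/\sqrt t)$ nodes send over a link shorter than $1-t\mu^{-2/3}$. For $\gamma=0$, an optimal design must rely on links of almost maximal length.

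## 4 Scheduling Tools

### 4.1 Brick Schedules

A *brick grid* is a grid of $w\times h$ rectangles, in any orientation, with
$$w^2\le h\le40w^2,\qquad h\le1/4,$$
together with a unit vector $u$ parallel to the sides of length $h$. Its *rows* are perpendicular to $u$. The *partner* of a brick $R$ is $R^*:=R+(1-2h)u$.

**Lemma 4.1.** Every point of $R$ is within distance $1$ of every point of $R^*$. Moreover, let $q\le1/h$ be a positive integer. For each brick $R$ whose row index lies in a fixed residue class modulo $q$, select at most one edge between $R$ and $R^*$. The selected edges can be scheduled in $O\big((1+\sqrt\gamma/w)/(qh)\big)$ slots.

### 4.2 Greedy Schedules

Partition the domain into square *blocks* of side $\beta:=\ell/(2\lceil2\ell\rceil)\in(1/5,1/4]$. No block crosses a midline of the domain. A *window* is any $2\times2$ array of blocks. The nodes in a window form a clique of $G$.

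**Lemma 4.2.** If each block contains an endpoint of at most $N$ edges of a given set, then the set can be scheduled in $O(N)$ slots.

We can therefore afford $O(\mu^{2/3})$ arbitrary edges per block. We call these *plain* edges.

## 5 Communication Graph Design

### 5.1 Design Algorithm

Let $k$ be the power of two for which
$$m:=\mu\beta^2/k^3\in[2^{19},2^{22}).$$
Thus $k=\Theta(\mu^{1/3})$. Divide each block into $k\times k$ half-open square *cells* of side $s:=\beta/k$. A cell holds $mk$ nodes on average. The algorithm aborts if some cell holds fewer than $mk/2$ or more than $2mk$.

**Step 1: Attach groups to hubs.** In each cell, sort the nodes by height and cut them into consecutive *row groups* of $100$, with the last group absorbing the remainder. Independently give each node the *mark* $j\ge0$ with probability $2^{-j-2}$, so that it stays unmarked with probability $1/2$.

For $j=0,\dots,\log_2k$, divide each block into *level-$j$ bricks* of width $w_j=2^j\beta/k$ and height $h_j=4^j\beta/k^2$. Note that $h_j/w_j^2=1/\beta\in[4,5)$. Let $u$ point up in the lower half of the domain and down in the upper half. Every partner then lies inside the domain and outside the block of its brick.

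Process the levels in increasing order. In each level-$j$ brick $R$, consider the row groups that are contained in $R$ and have no hub yet. Give as many of them as possible, but at most $b_j:=\lceil2^jm\rceil$, distinct *hubs* among the nodes of $R^*$ with mark $j$. Join each hub to all members of its group. A group still without a hub after the last level takes one of its own members as hub, using plain edges.

Repeat with the two coordinates exchanged to obtain *column groups* and their hubs.

**Step 2: Repair the cells that do not expand.** For a cell $Q$, let $B_Q$ be the bipartite multigraph on its row and column groups in which each node is an edge between its two groups. If the normalized Laplacian of $B_Q$ has spectral gap below $1/20000$, redraw the column groups uniformly at random, with the same sizes, until the gap reaches this value. Each redrawn group takes one of its members as hub, using plain edges.

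**Step 3: Link the cells in many directions.** Put $w:=s/8$ and $h:=w/k$, so that $h/w^2=8/\beta\in[32,40)$. For $t=1,\dots,2k$, take the eight vectors of length $1-2h$ that have a coordinate equal to $\pm ts/2$. These are $16k$ distinct vectors.

For each such vector $v$, fix a $w\times h$ brick grid with $u=v/|v|$, so that $R^*=R+v$. Stack its bricks $k$ at a time to form a grid of $w\times w$ *tiles*.

A *request* is a pair $(Q,v)$, where $Q$ is a cell with center $c_Q$ and $c_Q+v$ lies in some cell $P$. The set $Q\cap(P-v)$ contains an open square of side $s/2$, and tiles have diameter below $s/4$. So this set contains a tile. Fix one and call it $T(Q,v)$.

Process the vectors one at a time. For each $v$, draw a single uniform $\omega\in\{1,\dots,k\}$. For every request $(Q,v)$, let $R$ be the $\omega$-th brick of $T(Q,v)$. The request *succeeds* if $R$ and $R^*$ each contain a node not used for an earlier vector. In that case, join two such nodes.

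**Step 4: Add a backbone.** Choose one node per cell. In each block, connect the $k^2$ chosen nodes by a balanced binary tree. Join the roots of blocks that share a side. These edges are plain.

The output $G_a$ consists of all edges from Steps 1–4.

### 5.2 Algorithm Analysis

#### 5.2.1 Performance Analysis

Let $\mathbf L_G$ and $\mathbf L_a$ be the unweighted Laplacians of $G$ and $G_a$.

**Theorem 5.1.** There are absolute constants $c,C>0$ such that, w.h.p., $G_a$ is a connected bidirected spanning subgraph of $G$ with the following properties:

1. its maximum degree $D_a$ is at most $C$;
2. $\tau(G_a)\le C\kappa$ for every $\gamma\in[0,1]$;
3. $c\,\mathbf L_G/\mu\preceq\mathbf L_a\preceq C\,\mathbf L_G/\mu$, and the second smallest eigenvalue of $\mathbf L_a$ is at least $cr^2$;
4. its diameter is at most $C(1/r+\log\mu)$.

**Remark 1:** Together with Corollary 3.2, this shows that the minimum cost per iteration is $\Theta(D^{2/3}+D\sqrt\gamma)$. A single graph attains it for all $\gamma$, and one-way links can improve only the constant.

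**Remark 2:** The diameter is also optimal in order among bounded-degree designs, since each of them has diameter $\Omega(1/r+\log n)$.

#### 5.2.2 Complexity Analysis

The algorithm uses sorting, greedy assignment and eigenvalue tests on matrices of order $O(k)$. Each redraw in Step 2 succeeds with probability $1-O(k^{-3})$, by the proof of Lemma A.2. The schedules in Lemmas 4.1 and 4.2 are explicit. Given the node positions, the graph and its schedule are thus computed in expected polynomial time.

## 6 Performance Comparison

### 6.1 Convergence Time

**Theorem 6.1.** W.h.p., the following holds whenever $\epsilon\le cLF_0$, for a small absolute constant $c$. With $W=I-\mathbf L_a/(2D_a)$ and a suitable learning rate, SGP achieves $\epsilon$-convergence within
$$O\left(\kappa LF_0\Big[\frac{\sigma^2}{n\epsilon^2}+\frac{\sigma r+\zeta}{r^2\epsilon^{3/2}}+\frac1{r^2\epsilon}\Big]\right)$$
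slots. Conversely, SGP with any fixed column-stochastic matrix whose activated graph is strongly connected needs $\Omega\big(\kappa LF_0\sigma^2/(n\epsilon^2)\big)$ slots in the worst case.

For $\sigma>0$, the two bounds match as $\epsilon\to0$. This $W$ also has $\tau/p=O(\kappa/r^2)$, matching Corollary 3.3.

### 6.2 Exact Averaging

**Theorem 6.2.** Consider sequences of column-stochastic matrices, supported on $G$ and the diagonal, whose product is $\frac1n\mathbf 1\mathbf 1^\top$. W.h.p., the least total number of slots of such a sequence is $\Theta(\kappa+1/r)$.

**Remark:** For constant $\gamma>0$, the best radius is $r\asymp n^{-1/3}$, which gives $\Theta(n^{1/3})$ slots. For $\gamma=0$, it is $r\asymp n^{-2/7}$, which gives $\Theta(n^{2/7})$ slots.

### 6.3 Summary

| Quantity, for $\gamma=0$ | Earlier designs | Optimum |
|---|---|---|
| Slots per iteration | $O(D)$ [1] | $\Theta(D^{2/3})$ |
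| Slots divided by $p$ | $\Omega(D/r^2)$ for BASS (Corollary 3.3) | $\Theta(D^{2/3}/r^2)$ |
| Exact averaging | $O(D+1/r)$ via [10] | $\Theta(D^{2/3}+1/r)$ |

At the radius $r=1/2$ of [1], all three quantities drop from order $n$ to order $n^{2/3}$.

## 7 Conclusion

On random geometric graphs, the optimal slot cost in the link conflict model grows as the two-thirds power of the degree, and it can be attained with only a constant-factor loss in spectral gap. The gain over linear cost is $\Theta(\min\{D^{1/3},\gamma^{-1/2}\})$, so it is unbounded only when the guard zone vanishes. Our constants are large, and we claim no improvement for networks as small as those simulated in [1]. Densities between $\log n$ and $\log^3n$, and higher dimensions, remain open.

## A Appendix

### A.1 Proof of Theorem 5.1

We replace the $n$ nodes by a Poisson process of intensity $\mu$ and prove that the failure probability is $O(n^{-2})$. This suffices, because the process has exactly $n$ points with probability $\Omega(n^{-1/2})$. Since $k=\Omega(C_0^{1/3}\log n)$, we may choose $C_0$ so that each probability $e^{-\Omega(k)}$ below is at most $n^{-4}$. There are $O(n)$ blocks, cells and requests.

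For $z:V\to\mathbb R$ and a region $A$, let $z_A$ be the mean of $z$ over the nodes in $A$. For a subgraph $H$, define
$$\operatorname{Var}_A(z):=\sum_{x\in V\cap A}(z(x)-z_A)^2,\qquad \mathcal E_H(z):=\sum_{\{x,y\}\in E(H)}(z(x)-z(y))^2 .$$
Write $\mathcal E_a$ for $\mathcal E_{G_a}$. The letters $Q$, $X$ and $Y$ range over cells, blocks and windows, respectively.

#### A.1.1 Main Theorem Proof

Assume the events of Lemmas A.1–A.3 below, with Lemma A.1 applied to both row and column groups. Every block then has $\Theta(\mu)$ nodes. All selected edges belong to $G$, either by Lemma 4.1 or because they lie in a window.

*Degree.* Groups have fewer than $200$ members. A node with mark $j$ lies in at most two level-$j$ partners for row groups, and two for column groups. Otherwise it can be a hub only of groups to which it belongs. So Steps 1 and 2 give it $O(1)$ edges.

In Step 3, for fixed $v$, the map $Q\mapsto P$ is a translation of the cell lattice and hence injective. A node is used for only one vector, so it gains at most two edges. Step 4 adds $O(1)$ more.

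*Slots.* The edges to marked hubs cost $O(\kappa)$ by Lemma A.1. In Step 3, each vector costs $O(k+\sqrt\gamma k^2)$ by Lemma 4.1 with $q=k$, so the $16k$ vectors cost $O(\kappa)$.

Each block meets $O(\log n)$ plain edges from Step 1, $k\cdot O(k)$ from Step 2, and $O(k^2)$ from Step 4. By Lemma 4.2 these cost $O(k^2)=O(\kappa)$.

*Spectrum.* Write $X\sim X'$ for blocks sharing a side, and put
$$\Psi(z):=\sum_X\operatorname{Var}_X(z)+\mu\sum_{X\sim X'}(z_X-z_{X'})^2 .$$
Each pair $X\sim X'$ lies in a window. Also
$$\operatorname{Var}_Y(z)=\sum_{X\subset Y}\big[\operatorname{Var}_X(z)+|V\cap X|(z_X-z_Y)^2\big].$$
Hence $\Psi(z)=O\big(\sum_Y\operatorname{Var}_Y(z)\big)$.

By Lemmas A.2 and A.3, $\sum_Y\operatorname{Var}_Y(z)=O(\mathcal E_a(z))$. This sum is also $O(\mathcal E_G(z)/\mu)$, because each window is a clique on $\Theta(\mu)$ nodes and each edge lies in at most four windows. Therefore
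$$\Psi(z)=O(\mathcal E_a(z)),\qquad\Psi(z)=O(\mathcal E_G(z)/\mu). \tag{2}$$

Conversely, let $H\subseteq G$ have maximum degree $d$. For an edge $\{x,y\}$ of $H$, join the blocks of $x$ and $y$ by a path $X_0\sim\dots\sim X_i$ with $i=O(1)$. By Cauchy–Schwarz,
$$(z(x)-z(y))^2=O\Big((z(x)-z_{X_0})^2+\sum_{j<i}(z_{X_j}-z_{X_{j+1}})^2+(z_{X_i}-z(y))^2\Big).$$
Each node occurs in at most $d$ of these inequalities, and each pair of adjacent blocks in $O(d\mu)$. Summing gives $\mathcal E_H(z)=O(d\,\Psi(z))$. Applying this to $H=G$ and to $H=G_a$, and using (2), proves both matrix inequalities.

The blocks form a square grid of side $\Theta(\ell)$, whose Laplacian gap is $\Omega(\ell^{-2})$. So $\min_a\sum_x(z(x)-a)^2=O(\ell^2\Psi(z))=O(\ell^2\mathcal E_a(z))$. This gives the eigenvalue bound and connectivity.

*Diameter.* By Lemma A.2, every node is $O(\log k)$ hops from the backbone. The backbone has diameter $O(\log k+\ell)$. ∎

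#### A.1.2 Supporting Lemmas

The first lemma will also be used at lower intensities. For that purpose, a nonempty cell with fewer than $100$ nodes forms a single group.

**Lemma A.1 (Hub assignment).** Run Step 1 for row groups on a Poisson process of intensity $\nu\in[2^{24},n]$, with $k$ and $m$ computed from $\nu$. The edges to marked hubs can be scheduled in $O(\nu^{2/3}+\nu\sqrt\gamma)$ slots. With probability $1-O(n^{-3})$, at most $4\log n$ groups in each block fail to receive a hub in a partner brick.

*Proof.* A level-$j$ brick creates at most $200b_j=O(2^j)$ edges. Split the level-$j$ edges in each half of the domain into $O(2^j)$ sets with at most one edge per brick. Lemma 4.1 with $q=1$ bounds the total cost by
$$\sum_jO(2^j)\cdot O\big(4^{-j}k^2+8^{-j}\sqrt\gamma k^3\big)=O(k^2+\sqrt\gamma k^3).$$

Now fix a block. For a level-$0$ brick $R$, let $N(R)$ be its number of nodes, which is Poisson with mean $m$. For a level-$j$ brick $R$, let $H(R)$ be the number of nodes in $R^*$ with mark $j$, which is Poisson with mean $8^jm\cdot2^{-j-2}=4^jm/4$. Any two of these variables concern disjoint regions or different marks, so they are mutually independent.

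A level-$0$ brick contains at most $N(R)/100+1$ groups. A level-$j$ brick with $j\ge1$ has eight children, arranged in four rows. A group contained in the brick but in no child must straddle one of the three lines between these rows. Each line is straddled by at most one group in each of the brick's $2^j$ columns of cells.

By induction, the number of groups in $R$ without a hub after its level is at most $U(R)$, where
$$U(R):=\begin{cases}\big(N(R)/100+1-\min\{b_0,H(R)\}\big)^+,&j=0,\\[2pt]\big(\sum_{R'\text{ child of }R}U(R')+3\cdot2^j-\min\{b_j,H(R)\}\big)^+,&j\ge1.\end{cases}$$
The random terms inside each bracket are independent. The Poisson moment formula gives
$$\mathbb E\,e^{-\min\{b_j,H(R)\}}\le e^{-b_j}+e^{-(1-1/e)4^jm/4}\le2e^{-2^jm/8}.$$

We claim that $\mathbb E\,e^{U(R)}\le2$ at every level. Use $e^{x^+}\le1+e^x$. At level $0$, the expectation is at most $1+2e^{1+m/50-m/8}\le2$. At level $j\ge1$, by induction, it is at most $1+2^9e^{2^j(3-m/8)}\le2$.

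The top-level brick is the block itself. By Markov's inequality, its value of $U$ exceeds $4\log n$ with probability at most $2n^{-4}$. A union bound over blocks finishes the proof. ∎

**Lemma A.2 (Expansion within cells).** With probability $1-O(n^{-2})$, the algorithm does not abort and Step 2 repairs fewer than $k$ cells per block. In that case
$$\sum_Q\operatorname{Var}_Q(z)=O(\mathcal E_a(z))\quad\text{for all }z,$$
and any two nodes of a cell are $O(\log k)$ hops apart in $G_a$.

*Proof.* By Chernoff's bound, a cell has $N\in[mk/2,2mk]$ nodes except with probability $e^{-\Omega(k)}$. Condition on such an $N$ and label the nodes by height. The row groups are now fixed sets, while the horizontal ranks form a uniformly random permutation.

Fix a vertex set $S$ of $B_Q$ with volume (sum of degrees) $t$, where $100\le t\le N$, and put $\alpha:=N/t\ge1$. Let $A$ and $B$ be the unions of its row groups and of its column groups. Then $|A|+|B|=t$, the set $B$ is uniform among sets of its size, and exactly $|A\triangle B|$ edges leave $S$.

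The event $|A\triangle B|<t/100$ requires $0.45t\le|B|\le0.55t$. Its probability is therefore at most
$$\frac{\sum_{i\le t/100}\binom Ni}{\binom N{|B|}}\le(100e\alpha)^{t/100}(1.8\alpha)^{-0.45t}.$$
A set of volume $t$ consists of at most $t/100$ of the at most $2N/100$ groups. So there are at most $(2e\alpha)^{t/100}$ such sets. The probability that $B_Q$ has conductance below $1/100$ is thus at most
$$\sum_{t=100}^Ne^{-0.19t}(t/N)^{0.43t}\le N^{-3}\sum_{t\ge100}t^3e^{-0.19t}=O(k^{-3}).$$

Cheeger's inequality [20] says that conductance $\Phi$ implies a normalized gap of at least $\Phi^2/2$. So a cell needs repair with probability $O(k^{-3})$, and each redraw fails with the same probability. Cells are independent. Hence a block has $k$ or more repaired cells with probability at most $(k^2\cdot O(k^{-3}))^k\le e^{-k}$ for large $n$.

After Step 2, let $h_1(x)$ and $h_2(x)$ be the hubs of the row and column groups of $x$. Apply the spectral gap of $B_Q$ to the function that gives each group the value of $z$ at its hub. This yields a number $a$ with
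$$\sum_{x\in V\cap Q}(z(h_1(x))-a)^2\le20000\sum_{x\in V\cap Q}\big(z(h_1(x))-z(h_2(x))\big)^2 .$$
Consequently,
$$\operatorname{Var}_Q(z)\le\sum_{x\in V\cap Q}(z(x)-a)^2=O\Big(\sum_{x\in V\cap Q}\sum_{i=1,2}\big(z(x)-z(h_i(x))\big)^2\Big).$$
Each $h_i(x)$ is equal or adjacent to $x$ in $G_a$. Summing over cells counts each edge at most four times, which proves the inequality.

Finally, $B_Q$ has bounded degrees, a constant gap and $O(k)$ vertices, so its diameter is $O(\log k)$ [20]. One step in $B_Q$ corresponds to at most two steps in $G_a$. ∎

**Lemma A.3 (Expansion within windows).** With probability $1-O(n^{-2})$, for all $z$,
$$\sum_Y\operatorname{Var}_Y(z)=O\Big(\mathcal E_a(z)+\sum_Q\operatorname{Var}_Q(z)\Big).$$

*Proof.* *Requests rarely fail.* A brick of Step 3 holds $\mu wh=m/64\ge2^{13}$ nodes on average. Call a brick or partner *poor* if it holds fewer than $2^{12}$ nodes. This has probability below $1/256$.

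For each request, except with probability $e^{-\Omega(k)}$, at most $k/128$ bricks of $T(Q,v)$ are poor, and at most $k/128$ of their partners are poor. Fix node positions for which this holds for all requests and the algorithm does not abort.

Each vector uses at most two nodes of a cell, so Step 3 uses at most $32k$ nodes per cell. These can exhaust at most $32k/2^{12}=k/128$ non-poor bricks of a tile, and equally many non-poor partners. Hence, whatever happened for earlier vectors, a request fails with conditional probability at most $4/128=1/32$.

*Most pairs of cells are linked.* Let $c_{Q'}=c_Q+(ts,0)$ with $1\le t\le2k$. Take the vectors $v=(ts/2,y)$ and $v'=(-ts/2,y)$ of Step 3, with $y>0$ if the two cells are in the lower half of the domain and $y<0$ otherwise. Then $c_Q+v=c_{Q'}+v'$, and this point lies in a cell $P$.

Call $Q$ and $Q'$ *linked* if both $(Q,v)$ and $(Q',v')$ succeed. Define linked pairs within a column in the same way. Each request belongs to at most one pair.

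Fix $Q$. Its at most $2k$ pairs to the right involve at most $4k$ requests, all with different vectors. The number of these that fail is stochastically dominated by $\mathrm{Bin}(4k,1/32)$, so it exceeds $k/4$ with probability at most $e^{-k/24}$. The same holds in the other three directions. By a union bound, we may assume that in every row and every column of every window, each cell is unlinked to at most $k/2$ others.

*Variance of the cell means.* A row of a window has $2k$ cells. The Laplacian of the complete graph on them has gap $2k$. The Laplacian of the unlinked pairs has norm at most twice its maximum degree, hence at most $k$. So the linked pairs have Laplacian gap at least $k$, and the same holds for columns.

Let $\Pi_1$ and $\Pi_2$ be the operators that average an array along rows and along columns. They are commuting orthogonal projections, so $I-\Pi_1\Pi_2\preceq(I-\Pi_1)+(I-\Pi_2)$. Apply this to the array $(z_Q)_{Q\subset Y}$, whose mean we call $a_Y$, to obtain
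$$k\sum_{Q\subset Y}(z_Q-a_Y)^2\le\sum_{\text{linked }\{Q,Q'\}\text{ in }Y}(z_Q-z_{Q'})^2. \tag{3}$$

For a linked pair with common target $P$,
$$(z_Q-z_{Q'})^2\le2(z_Q-z_P)^2+2(z_{Q'}-z_P)^2.$$
A successful request supplies an edge between some $x\in Q$ and $x'\in P$, and
$$(z_Q-z_P)^2\le3\big[(z_Q-z(x))^2+(z(x)-z(x'))^2+(z(x')-z_P)^2\big].$$
Each pair lies in at most four windows, each request belongs to at most one pair, and each node serves at most two requests. So the right side of (3), summed over $Y$, is $O\big(\mathcal E_a(z)+\sum_Q\operatorname{Var}_Q(z)\big)$. The lemma now follows from
$$\operatorname{Var}_Y(z)\le\sum_{Q\subset Y}\big[\operatorname{Var}_Q(z)+2mk(z_Q-a_Y)^2\big].\qquad∎$$

### A.2 Other Supporting Proofs

**Proof of Theorem 3.1.** Partition the domain into congruent square *patches* with side in $[1/200,1/100]$. Only $O(\ell^2)$ ordered pairs of patches can carry a link. Given a conflict-free set, keep one link per transmitter. It suffices to show that each pair of patches $(A,B)$ carries $O(\min\{\mu^{1/3},\gamma^{-1/2}\})=O(\mu/\kappa)$ of the remaining links.

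Suppose $(A,B)$ carries the links $(x_i,y_i)$, $i=1,\dots,q$, with $q\ge2$. By (1), the $2q$ endpoints are distinct. Distances both at most $1$ and above $1$ occur between $A$ and $B$, so by convexity some point of $A$ and some point of $B$ are at distance exactly $1$. Choose orthonormal coordinates, depending only on $(A,B)$, in which their difference is $(0,1)$. Then $|y-x-(0,1)|\le0.03$ for all $x\in A$ and $y\in B$.

Write $x_i=(a_i,b_i)$ and $y_i=(c_i,d_i)$. Let $g(t):=-\sqrt{1-t^2}$, which satisfies $1\le g''\le2$ on $[-0.03,0.03]$. The signed height of $y_j$ above the unit circle around $x_i$ is
$$\phi_{ij}:=d_j-b_i+g(c_j-a_i).$$
We have $\phi_{ii}\le0$. For $i\ne j$, we have $\phi_{ij}>0$ and $|x_i-y_j|\le1+\phi_{ij}$, so $\phi_{ij}>\gamma$. Moreover,
$$\phi_{ij}+\phi_{ji}-\phi_{ii}-\phi_{jj}=\int_{a_i}^{a_j}\!\!\int_{c_i}^{c_j}g''(c-a)\,dc\,da. \tag{4}$$
The left side is positive, so $(a_j-a_i)(c_j-c_i)>0$. We may therefore order the links so that $a_1<\dots<a_q$ and $c_1<\dots<c_q$.

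Put $\theta_i:=2(a_{i+1}-a_i)(c_{i+1}-c_i)$. The left side of (4) is a sum of four nonnegative terms, so
$$\gamma<\phi_{i+1,i}\le\theta_i,\qquad-\theta_i\le\phi_{i+1,i+1}\le0. \tag{5}$$
By Cauchy–Schwarz, $\sum_{i<q}\sqrt{\theta_i}\le\sqrt{2(a_q-a_1)(c_q-c_1)}\le1$. With (5), this gives $q\le1+\gamma^{-1/2}$ when $\gamma>0$.

If all the links have length at most $1-\delta$, then $\phi_{ii}\le-\delta$, and (5) likewise gives $q\le1+\delta^{-1/2}$. This proves the remark in Section 3.

It remains to bound $q$ for $\gamma=0$, which covers every $\gamma$. We estimate the Lebesgue measure of the set of ordered configurations.

- The increasing sequences $(a_i)$ and $(c_i)$ contribute at most $(q!)^{-2}$.
- Each of $b_1$ and $d_1$ lies in an interval of length at most $1$.
- Given $(a_i)$, $(c_i)$ and $d_i$, condition (5) confines $b_{i+1}$ to an interval of length $\theta_i$. Given also $b_{i+1}$, it confines $d_{i+1}$ to an interval of length $\theta_i$.

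By the AM–GM inequality, $\prod_{i<q}\theta_i^2\le(q-1)^{-4(q-1)}$. Both $q!$ and $(q-1)^{q-1}$ are at least $(q/e)^q$. So the measure is at most $(e/q)^{6q}$.

The expected number of such configurations among the nodes is therefore at most $\mu^{2q}(e/q)^{6q}$. For $q=\lceil e^2\mu^{1/3}\rceil$, this is at most $e^{-6q}\le n^{-6}$. A union bound over the $O(n)$ pairs of patches completes the proof. ∎

**Proof of Corollary 3.3.** Let $S$ be the random set of transmitters, and put $M:=I-\mathbb EW$. Let $z$ be the vector of first coordinates of the nodes, centered to have mean zero. W.h.p., $\|z\|^2=\Omega(n\ell^2)$.

For real $\theta$, let $e_\theta$ have entries $\exp(\mathrm i\theta z_j)$, and define
$$\psi(\theta):=e_\theta^*Me_\theta=\sum_{j,l}M_{jl}\cos\big(\theta(z_j-z_l)\big).$$
Since $p>0$, we have $\mathbb EW^2\preceq I$. Hence $\mathbb E\|(I-W)e_\theta\|^2\le2\psi(\theta)$, and in particular $\psi\ge0$. The rows of $I-W$ outside $S$ vanish, so Cauchy–Schwarz gives $\psi\le\sqrt{\mathbb E|S|}\sqrt{2\psi}$. Thus $0\le\psi\le2\mathbb E|S|$.

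All frequencies of $\psi$ lie in $[-1,1]$, because $M_{jl}=0$ for distinct non-adjacent nodes. For such trigonometric sums, Bernstein's inequality [21] gives $\sup|\psi''|\le\sup|\psi|$. Since $M\mathbf 1=0$, we have $\psi''(0)=2z^\top Mz$. Using $\|Wz\|^2\ge2z^\top Wz-\|z\|^2$, we obtain
$$p\|z\|^2\le\|z\|^2-\mathbb E\|Wz\|^2\le2z^\top Mz\le2\mathbb E|S|.$$
So $p=O(r^2\,\mathbb E|S|/n)$.

Theorem 3.1 gives $\mathbb E|S|=O(\bar\tau n/\kappa)$, which proves the first claim. If adjacent nodes never share a slot, then each block has at most one transmitter per slot. Then $\mathbb E|S|=O(\bar\tau\ell^2)$, which proves the second. ∎

**Proof of Lemma 4.1.** A point of $R$ and a point of $R^*$ have squared distance at most $w^2+(1-h)^2\le1-h+h^2\le1$.

Number the rows of the chosen residue class consecutively. Color a brick by its column index modulo $N_1:=1+\lceil\sqrt{6h+3\gamma}/w\rceil$ and its row number modulo $N_2:=\lceil4/(qh)\rceil$. Let $R_1\ne R_2$ have the same color.

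If they are in the same row, the squared distance between $R_1$ and $R_2^*$ is at least
$$(N_1-1)^2w^2+(1-3h)^2>1+3\gamma\ge(1+\gamma)^2.$$
Otherwise their rows are offset by at least $4$. Each set $R\cup R^*$ has extent below $1$ in direction $u$, so the distance between $R_1$ and $R_2^*$ exceeds $3$.

Thus the links from bricks of one color to their partners satisfy (1). So do the reversed links, since (1) is unchanged when both links are reversed. Hence $2N_1N_2$ slots suffice. Finally, $N_1=O(1+\sqrt\gamma/w)$ because $h\le40w^2$. ∎

**Proof of Lemma 4.2.** Two links conflict only if an endpoint of one is within distance $2$ of an endpoint of the other. So each link conflicts with $O(N)$ others, and greedy coloring uses $O(N)$ slots. ∎

**Proof of Theorem 6.1.** The matrix $W$ is symmetric, doubly stochastic and positive semidefinite. By Theorem 5.1, $p=\Omega(r^2)$.

The convergence theorem of [5], restated as Theorem 1 in [2], implies that for $\eta L\le p/8$,
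$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^{(t)})\|^2=O\Big(\frac{F_0}{\eta T}+\frac{\eta L\sigma^2}n+\eta^2L^2\Big(\frac{\sigma^2}p+\frac{\zeta^2}{p^2}\Big)\Big).$$
Take $\eta L$ to be a small constant times $\min\{p,\ n\epsilon/\sigma^2,\ p\sqrt\epsilon/(\sigma\sqrt p+\zeta)\}$. Then $T=O(F_0/(\eta\epsilon))$ iterations suffice, and each costs $O(\kappa)$ slots.

For the converse we use the lower bound of [19]. For $\epsilon\le cLF_0$ and sufficiently high dimension, any randomized algorithm that guarantees $\mathbb E\|\nabla f(x)\|^2\le\epsilon$ for all $L$-smooth objectives with initial gap $F_0$ and oracle variance $\sigma^2$ needs $\Omega(LF_0\sigma^2/\epsilon^2)$ stochastic gradients.

Take all $f_i$ equal. SGP followed by a uniform choice among the $\bar x^{(t)}$ is such an algorithm, and it uses $nT$ gradients. So $T=\Omega(LF_0\sigma^2/(n\epsilon^2))$. By Corollary 3.2, each iteration costs $\Omega(\kappa)$ slots. ∎

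**Proof of Theorem 6.2.** *Lower bound.* All entries of the product are positive, so the union of the activated graphs is strongly connected. Corollary 3.2 gives $\Omega(\kappa)$ slots. W.h.p. two nodes are at distance $\Omega(\ell)$. Mass moves at most one hop per matrix, and only in matrices that cost at least one slot. This gives $\Omega(\ell)$ slots.

*Upper bound.* We again use the Poisson model. Put $V_0:=V$. Run Step 1 for row groups on $V_i$ with fresh marks, and let $V_{i+1}$ be the set of marked nodes. Then $V_i$ is a Poisson process of intensity $\mu_i:=2^{-i}\mu$. Stop at the first index $i_*$ with $\mu_{i_*}\le\mu^{2/3}$.

With probability $1-O(n^{-2})$, Lemma A.1 holds at all $O(\log n)$ stages, and every block contains between $1$ and $2\mu^{2/3}$ nodes of $V_{i_*}$. We collect the mass as follows.

1. At stage $i<i_*$, each node of $V_i\setminus V_{i+1}$ sends all its mass to its hub in a partner brick, which lies in $V_{i+1}$. If it has no such hub, it sends to a node of $V_{i_*}$ in its own block. By Lemmas A.1 and 4.2, these stages cost $\sum_iO(\mu_i^{2/3}+\mu_i\sqrt\gamma+\log n)=O(\kappa+\log^2n)=O(\kappa)$.
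2. In each block, the nodes of $V_{i_*}$ send their mass to one leader among them. This costs $O(\mu^{2/3})$ by Lemma 4.2.
3. The leaders pass their mass along the rows of blocks to the first column, and then along that column to a root $o$. This takes $O(\ell)$ steps of $O(1)$ slots each.

The product of these column-stochastic matrices is $e_o\mathbf 1^\top$, where $e_o$ is the unit vector at $o$. The links used form a spanning tree in which each node other than $o$ sends once, after all its children.

Now use the reversed links in reverse order, which obeys the same slot bounds. Choose the splitting fractions so that, starting from unit mass at $o$, a node whose subtree has $n'$ nodes receives mass $n'/n$. These column-stochastic matrices map $e_o$ to $\frac1n\mathbf 1$. The full product is $\frac1n\mathbf 1\mathbf 1^\top$, and it costs $O(\kappa+\ell)$ slots. ∎
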